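# The number of nonlinear sufficient predictors for survival data and the optimal rate for detecting it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for nonlinear sufficient dimension reduction (SDR) assume that a lifetime depends on $p$ covariates through $q$ functions in a reproducing kernel Hilbert space (RKHS). The number $q$ is usually read off the eigenvalues of an inverse regression operator, but these eigenvalues do not determine it. For smooth models and sufficiently rich smooth kernels, we show that $q$ is $r$ or $r+1$, where $r$ is the maximal rank of the covariate derivative of the cumulative hazard. We then find the minimax rate for determining $r$. If the hazard has smoothness $s$, the $k$-th nonlinear index becomes detectable when its strength reaches the order
$$n^{-(s-1)/(2s+p-p/(2k))}.$$
Each further index is thus polynomially harder to detect than the last, yet all can be detected faster than the derivative can be estimated. If $m$ indices are uniformly strong, $k$ is replaced by $k-m$. One test attains all these rates without logarithmic loss. It needs neither a linear design condition nor a model for the censoring time.

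## 1 Introduction

SDR replaces a covariate vector $X\in\mathbb R^p$ by a few functions that carry all its information about a response. Linear functions can be estimated by sliced inverse regression (SIR) [16]. Their number is the rank of one matrix, and can be found by eigenvalue tests and related criteria [16, 18].

Nonlinear SDR starts from the model
$$T=g(u_1(X),\dots,u_q(X),\varepsilon),\tag{1}$$
where $g$ is unknown, $\varepsilon$ is independent of $X$, and the indices $u_i$ lie in an RKHS $\mathcal H$. Kernel SIR [23] and generalized SIR [13] estimate eigenfunctions of an inverse regression operator, and the rate of the latter has recently been sharpened [5]. The number $q$ is much less well understood. It is not a linear dimension, since $u$ and $u^3$ carry the same information. Without differentiability it is vacuous, since some continuous real function on $\mathbb R^p$ is one-to-one almost everywhere [7].

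For censored lifetimes, Li, Wang and Chen [17] introduced double slicing, and Cui, Xu and Wu [6] extended it to (1). The latter choose $q$ so that the leading eigenvalues make up 90% of the total. They observe that two indices might be absorbed into one, or that two estimated directions might not suffice, and they single out the choice of $q$ as the key problem. To our knowledge no detection threshold for it is known, even without censoring.

This paper finds that threshold. Let $\sigma_k(x)$ be the $k$-th singular value of the derivative at $x$ of the conditional cumulative hazard. The number $r$ of functions $\sigma_k$ that are not identically zero determines $q$ to within one, and equals $q$ in nondegenerate models. Our main result is that the minimax separation rate for $\|\sigma_k\|_2$ is
$$\rho_{n,k}=n^{-\frac{s-1}{2s+p-p/(2k)}}.\tag{2}$$
For $k=1$ this is the classical testing rate for a gradient [11]. As $k$ grows it moves towards the estimation rate $n^{-(s-1)/(2s+p)}$ [21]. The dependence on $k$ arises because a nonzero nonnegative polynomial vanishing on matrices of rank below $k$ must have degree at least $2k$.

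The closest earlier work is as follows. Barankin and Katz [2] related the local dimension of a sufficient statistic to a Jacobian rank. Our global bound $r+1$ applies the almost sure embedding argument of [1, 3]. Hazard gradients were used for linear SDR in [24], and Donald [8] tests the linear dimension of a multivariate regression function. Chen and Fang [4] stress that rank tests must be valid at degenerate null points. Reiß and Winkelmann [19] show that a spectral gap changes the detection rate for the rank of a time-varying covariance matrix. Exponents like (2) occur for $L^{2k}$ norms [11, 14], whereas here the norm is always $L^2$ and the exponent comes from the null hypothesis. We borrow moment matching from [14], multiscale truncation of multilinear statistics from [12, 20], and local polynomial hazard estimation from [15].

Section 2 gives the model and the statistic, and Section 3 the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

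*Notation.* The norm $\|f\|_{C^s}$ is the maximum of the sup norms of all partial derivatives of order less than $s$ and of the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of those of top order. An element $B\in L^2([0,1];\mathbb R^p)$ is also regarded as the linear map $v\mapsto v^TB(\cdot)$ from $\mathbb R^p$ to $L^2[0,1]$. Its Hilbert–Schmidt norm is $\|B\|$, and its singular values are $\sigma_1(B)\ge\dots\ge\sigma_p(B)$. In bounds, $C$ and $c$ are positive constants depending only on $p$ and the constants in (A1)–(A3) below.

## 2 Nonlinear order determination via local ranks

### 2.1 The model setup

Let $X\in[0,1]^p$, and let $[0,1]$ be the follow-up period. We observe $n$ independent copies of $(X,\widetilde T,\Delta)$, where $\widetilde T=T\wedge C$ and $\Delta=I(T\le C)$. Fix $c_0\in(0,1]$, $L>0$ and $s>\max(1,p/4)$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

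**(A1)** $T$ and $C$ are independent given $X$, and $P(C\ge1\mid X)\ge c_0$.

**(A2)** $X$ has a density between $c_0$ and $1/c_0$.

**(A3)** $T$ has a conditional hazard $\lambda$ with $\|\lambda(t,\cdot)\|_{C^s}\le L$ for $0\le t\le1$.

No smoothness is required of the design, of the censoring law, or in time. The condition $s>p/4$ is weaker than the condition $s>p/2$ under which a Sobolev space is an RKHS.

Put $\Lambda(t,x)=\int_0^t\lambda(v,x)\,dv$. Call $u=(u_1,\dots,u_q)$ *sufficient* if $\Lambda(\cdot,X)$ is almost surely a Borel function of $u(X)$. This says that $T\wedge1$ is independent of $X$ given $u(X)$. The *structural dimension* $q$ is the least number of functions in $\mathcal H$ that are sufficient. Define
$$A(x)=\nabla_x\Lambda(\cdot,x),\qquad \sigma_k(x)=\sigma_k(A(x)),\qquad r=\max_x\operatorname{rank}A(x).$$
The $\sigma_k(x)^2$ are the eigenvalues of the $p\times p$ matrix $\int_0^1\nabla_x\Lambda\,\nabla_x\Lambda^T dt$. Gradient methods for linear SDR average such a matrix over $x$ and then take eigenvalues. We reverse the order, and measure the strength of the $k$-th index by $\|\sigma_k\|_2=(\int\sigma_k(x)^2dx)^{1/2}$.

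For fixed $d\in\{0,\dots,p-1\}$ we test $r\le d$ against $\|\sigma_{d+1}\|_2\ge\rho$.

### 2.2 Estimating the hazard gradient

Regard the data as the start of an infinite i.i.d. sequence. Cut from it consecutive groups, numbered $0,\dots,2d+2$, with independent Poisson sizes of mean $n/(4d+6)$. They fit in the sample outside an event of exponentially small probability. On that event the test accepts, and we ignore it from now on. Within a group, the observations with covariates in disjoint sets are independent.

At level $l$, divide $[0,1]^p$ into dyadic cubes $Q$ with side $h_l=2^{-l}$ and lower corner $x_Q$. Let $\pi$ be the vector of monomials of degree less than $s$, and put $\pi_Q(x)=\pi((x-x_Q)/h_l)$. Write $Y_i(t)=I(\widetilde T_i\ge t)$ and $N_i(t)=I(\widetilde T_i\le t,\Delta_i=1)$. Using one group, define
$$G_Q(t)=\sum_{X_i\in Q}Y_i(t)\pi_Q(X_i)\pi_Q(X_i)^T,\qquad J_Q(t)=I\{G_Q(t)\succeq c_1nh_l^pI\}.$$
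Here $c_1$ is half the least eigenvalue of $c_0^2e^{-L}(4d+6)^{-1}\int_{[0,1]^p}\pi\pi^T$. For $x\in Q$ put
$$\widehat\Lambda_l(t,x)=\pi_Q(x)^T\int_0^tJ_QG_Q^{-1}\sum_{X_i\in Q}\pi_Q(X_i)\,dN_i,\qquad \widehat A_l(x)=\nabla_x\widehat\Lambda_l(\cdot,x).$$
The noise level of $\widehat A_l$ is $\nu_l=(nh_l^{p+2})^{-1/2}$. Let $l_*$ and $l_k$ be the smallest levels with
$$h_{l_*}\le n^{-1/(2s+p)},\qquad h_{l_k}\le n^{-1/(2s+p-p/(2k))},$$
and put $\delta=\nu_{l_*}\log n$.

### 2.3 Multiscale minors

The test estimates the integrated squared minors of $A$. Two modifications are needed.

First, large singular values inflate the variance, so we remove or shrink them. Let $\widetilde A=\widehat A_{l_*}$ be the pilot estimate from group 0. Take a measurable singular value decomposition $\widetilde A(x)=\sum_i\widetilde\sigma_i\,e_i\otimes v_i$, with $e_i\in L^2[0,1]$ and $v_i\in\mathbb R^p$. Let $j$ be the largest $i\le d$ with $\inf_x\widetilde\sigma_i(x)\ge1/\log n$, or $0$ if there is none. Put $k=d+1-j$.

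Let $\Pi$ be the projection onto $\{e_1,\dots,e_j\}^\perp$, and define the contraction
$$\mathcal L_xB=\Pi BW,\qquad W=\sum_{i>j}\min(1,\delta/\widetilde\sigma_i)\,v_iv_i^T.$$
For $B_1,\dots,B_k\in L^2([0,1];\mathbb R^p)$, let $[B_1,\dots,B_k]$ be the function $B_1(t_1)\wedge\dots\wedge B_k(t_k)$ on $[0,1]^k$, with its $L^2$ norm. Hadamard's inequality and the singular value decomposition give
$$\|[B_1,\dots,B_k]\|\le\prod_i\|B_i\|,\qquad \|[B,\dots,B]\|^2=k!\sum_{i_1<\dots<i_k}\sigma_{i_1}(B)^2\cdots\sigma_{i_k}(B)^2.\tag{3}$$
Our target is
$$\Theta=\int\big\|[\mathcal L_xA(x),\dots,\mathcal L_xA(x)]\big\|^2dx.$$

Second, using the single level $l_k$ can bias a minor by $\delta^{k-1}\rho_{n,k}$, which exceeds the signal $\rho_{n,k}^k$. We therefore let some factors be finer when others are coarse. Put $a_*=l_*-l_k$. With superscript $i$ denoting the group, set
$$\widehat B^i_{a_*}=\mathcal L_x\widehat A^i_{l_*},\qquad \widehat B^i_a=\mathcal L_x(\widehat A^i_{l_k+a}-\widehat A^i_{l_k+a-1})\quad(a>a_*).$$
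Write $|\mathbf a|=\sum_i|a_i|$, and define the finite set
$$\mathcal I=\Big\{\mathbf a\in\mathbb Z^k:\ \min_ia_i\ge a_*,\ \ \sum_ia_i\le\frac{|\mathbf a|}{24k}\Big\}.$$
The statistic is
$$\widehat\Theta=\int\Big\langle\sum_{\mathbf a\in\mathcal I}[\widehat B^1_{a_1},\dots,\widehat B^k_{a_k}],\ \sum_{\mathbf a\in\mathcal I}[\widehat B^{k+1}_{a_1},\dots,\widehat B^{2k}_{a_k}]\Big\rangle dx.\tag{4}$$

## 3 Implementation of the proposed method

Choose a threshold $M>0$. Steps 1 and 2 form the test of $r\le d$.

**Step 1.** Compute the pilot. Reject if $\sup_x\widetilde\sigma_{d+1}(x)>\delta$.

**Step 2.** Otherwise compute $k$ and (4). Reject if $\widehat\Theta>M\rho_{n,k}^{2k}$, and accept if not.

**Step 3.** Let $\widehat r$ be the smallest $d$ accepted, or $p$ if none is.

**Step 4.** Draw independent Brownian motions $\xi_0,\dots,\xi_{\widehat r}$, and output the predictors
$$\widehat u_i(x)=\int_0^1\xi_i(t)\exp\{-\widehat\Lambda_{l_*}(t,x)\}\,dt.$$

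## 4 Theoretical results

### 4.1 Justification of the methodology

The first result relates $r$ to $q$.

**Theorem 1.** *Let $P\in\mathcal P$.*

*(i) If $\mathcal H\subset C^1$, then $q\ge r$.*

*(ii) Let $s>\lceil p/2\rceil$, and let $\xi_0,\dots,\xi_r$ be independent Brownian motions. With probability one, the functions $u_i(x)=\int_0^1\xi_i(t)e^{-\Lambda(t,x)}dt$ generate the same $\sigma$-field as $\Lambda(\cdot,X)$, up to null sets. Hence $q\le r+1$ if $\mathcal H$ contains $E[\psi(T\wedge1)\mid X=\cdot\,]$ for every $\psi\in C^1[0,1]$.*

Appendix A has the proof. Part (i) covers Gaussian and polynomial kernels. The last condition in (ii) is of a kind usual in kernel SDR [10]. Both parts cover Sobolev spaces of order strictly between $1+p/2$ and $s$.

Suppose that $\mathcal H\subset C^1$ and (1) holds with a differentiable link. If, at some point, the index gradients are independent and the link has injective derivative, then the chain rule and (i) give $q=r$. Example 2 shows that $q=r+1$ also occurs.

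Three lemmas support the test. They hold for large $n$, uniformly over $\mathcal P$, and are proved in Appendices B–D.

**Lemma 1.** *Fix $\epsilon_0>0$. For all $x$ and all $l\ge l_*$ with $nh_l^p\ge n^{\epsilon_0}$,*
$$\|E\widehat A_l(x)-A(x)\|\le Ch_l^{s-1},\qquad E\|\widehat A_l(x)-A(x)\|^2\le C\nu_l^2.$$
*The event $\mathcal E=\{\sup_x\|\widetilde A(x)-A(x)\|\le\delta\}$ has probability tending to one. So does the event $\{\sup_{t,x}|\widehat\Lambda_{l_*}-\Lambda|\le h_{l_*}\delta\}$.*

**Lemma 2.** *Put $\omega=2\delta^2\log n$. On $\mathcal E$, for every $x$:*

*(a) $\|\mathcal L_xA(x)\|\le C\delta$;*

*(b) if $\operatorname{rank}A(x)\le d$, then $\sigma_k(\mathcal L_xA(x))\le\omega$;*

*(c) if $\widetilde\sigma_{d+1}(x)\le\delta$, then $\sigma_k(\mathcal L_xA(x))\ge(\sigma_{d+1}(x)-\omega)/4$.*

**Lemma 3.** *Let $E_*$ and $\operatorname{var}_*$ be conditional on group 0. On $\mathcal E$, we have $E_*\widehat\Theta\ge0$ and*
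$$\big|(E_*\widehat\Theta)^{1/2}-\Theta^{1/2}\big|\le C\rho_{n,k}^k,\qquad \operatorname{var}_*\widehat\Theta\le C\rho_{n,k}^{4k}.$$

### 4.2 Asymptotic properties

For $\gamma>0$ and $m\ge1$, let $\mathcal P_m(\gamma)$ consist of the laws in $\mathcal P$ with $\sigma_m(x)\ge\gamma$ for all $x$. Put $\mathcal P_0(\gamma)=\mathcal P$.

**Theorem 2.** *Let $0\le m\le d<p$ and $\gamma>0$. There is a constant $M_0$ such that, for $M\ge M_0$, the test satisfies*
$$\sup_{P\in\mathcal P:\ r\le d}P(\text{reject})\le CM^{-2}+o(1),$$
$$\sup_{P\in\mathcal P_m(\gamma):\ \|\sigma_{d+1}\|_2\ge M\rho_{n,d+1-m}}P(\text{accept})\le CM^{-2}+o(1).$$
*The $o(1)$ terms do not depend on $M$.*

The test uses neither $m$ nor $\gamma$. The next theorem shows that it is rate optimal for every $m$.

**Theorem 3.** *Let $0\le m\le d<p$, let $C^\infty\subset\mathcal H\subset C^1$, and let $\gamma>0$ be small enough in terms of $L$ and $d$. For every $\alpha>0$ there is $c_\alpha>0$ such that, for large $n$, every test satisfies*
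$$\sup_{P\in\mathcal P_m(\gamma):\ q\le d}P(\text{reject})+\sup_{P\in\mathcal P_m(\gamma):\ \|\sigma_{d+1}\|_2\ge c_\alpha\rho_{n,d+1-m}}P(\text{accept})\ge1-\alpha.$$
*This remains true if $X$ is uniform, there is no censoring before time 1, and the alternatives have $q=r=d+1$. The null laws may also be required to share one known Lipschitz link, with indices bounded in $C^s$.*

The proofs are in Appendices E and F. Since $q\le d$ implies $r\le d$, both theorems hold for either null hypothesis. Together they also show that unknown covariate-dependent censoring does not change the rate.

**Corollary 1.** *Let $M=M_n\to\infty$. Then $\sup_{\mathcal P}P(\widehat r>r)\to0$, and $P(\widehat r=r)\to1$ uniformly over the laws with $r=0$ or $\|\sigma_r\|_2\ge M_n\rho_{n,r}$. No estimator has both properties with a sufficiently small constant in place of $M_n$.*

*With $M_n=\log n$, the estimator $\widehat r$ is consistent at every $P\in\mathcal P$. The predictors of Step 4 satisfy $\sup_x|\widehat u_i-u_i|=O_p(n^{-s/(2s+p)}\log n)$.*

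## 5 Examples

In Examples 1 and 2, $X$ is uniform and $C^\infty\subset\mathcal H\subset C^1$.

**Example 1 (eigenvalues do not determine $q$).** Put $\psi_i(t)=2\cos(\pi it)I(t\le1)$. For small $b_i>0$, let $T$ have the conditional density
$$\tfrac12\Big\{1+\sum_{i=1}^pb_i\psi_i(t)\varphi_i(x)\Big\},\qquad 0\le t\le2.$$
If the $\varphi_i$ are centered and orthonormal, then $\operatorname{var}E[f(X)\mid T]=\sum_ib_i^2\{Ef(X)\varphi_i(X)\}^2$. The nonzero population eigenvalues of kernel SIR are therefore $b_1^2,\dots,b_p^2$. The choice $\varphi_i=\sqrt2\cos(\pi ix_1)$ gives $q=1$. The choice $\varphi_i=\sqrt2\cos(\pi x_i)$ gives $q=p$, with the same eigenvalues.

**Example 2 ($q=r+1$).** Let $p\ge2$. Take open balls $\mathcal X_1,\mathcal X_2,\mathcal X_3$ with disjoint closures inside the open cube, and let $\mathcal X_0$ be the interior of the rest. Let $\varphi_i$ be smooth, positive on $\mathcal X_i$ and zero elsewhere. Put
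$$\lambda(t,x)=1+\sum_{i=1}^3\varphi_i(x)I(i-1<3t\le i).$$
Then $r=1$, and the four regions have disjoint sets of hazards.

Suppose that $\Lambda(\cdot,x)=g(u(x))$ almost everywhere for one $u\in C^1$. Any open interval in $u(\mathcal X_i)$ contains the image of a point of $\mathcal X_i$ where $\nabla u\ne0$. So it has a subinterval on which $g$ almost everywhere takes values belonging to region $i$. It follows that the four intervals $u(\mathcal X_i)$ have disjoint interiors. But those with $i\ge1$ are nondegenerate, and each touches $u(\mathcal X_0)$, which has only two sides. This contradiction gives $q=2$.

**Example 3 (Model 4 of [6]).** There $T-\exp\{-u_2(X)/2\}$ is conditionally exponential with rate $u_1(X)$, where $u_1=\sum_{i\le50}\sin^2(x_i/2)$ and $u_2=|x|^2$. The conditional law determines $(u_1,u_2)$, and their gradients are independent on an open set. Apply the proof of Theorem 1(i) to $(u_1,u_2)$ in place of $\Lambda$. It shows that no $C^1$ function can absorb both indices.

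## 6 Conclusion

Under the conditions of Theorem 1, a local rank fixes the number of nonlinear sufficient predictors to within one. That rank can be determined from censored data at the rate (2) and no faster.

The procedure does not decide between $q=r$ and $q=r+1$, although the $r+1$ predictors of Theorem 1 generate the minimal sufficient $\sigma$-field in both cases. It also uses the constants in (A1)–(A3). Data-driven critical values, the range $s\le p/4$, and separation measured by prediction error remain open.

## 7 Appendix

### A. Proof of Theorem 1

(i) Let $u$ be sufficient with $q$ components. The rank of $A$ equals $r$ on a nonempty open set. On an open subset of it, $Du$ has constant rank $q'\le q$. By the rank theorem there are local $C^1$ coordinates $(y,z)$, with $y\in\mathbb R^{q'}$, in which $u$ depends only on $y$. By Fubini's theorem, $\Lambda$ takes equal values at $(y,z)$ and $(y,z')$ for almost all $(y,z,z')$. By continuity this holds for all of them. Thus $r\le q'$.

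(ii) The case $r=0$ is trivial, so let $r\ge1$. Put $S(x)=e^{-\Lambda(\cdot,x)}\in L^2[0,1]$. This map is of class $C^a$ with $a=\lceil p/2\rceil$, and its derivative has the same rank as $A$.

We use the following form of Sard's theorem [9, Theorem 3.4.3]. A $C^a$ map from an open subset of $\mathbb R^p$ to a normed space sends the set where its rank is at most $v<p$ to a set of zero Hausdorff measure in dimension $v+(p-v)/a$. For $v=r-1$ this dimension is at most $r+1$. On the open set where the rank is $r$, the map $S$ locally factors through $\mathbb R^r$ by $C^1$ maps. Hence $K=S((0,1)^p)$ has zero $(r+1)$-dimensional Hausdorff measure.

Fix $x$, $\epsilon>0$ and $R>0$. The set $K_\epsilon=\{z\in\overline K:\|z-S(x)\|\ge\epsilon\}$ is compact. The Brownian covariance operator is injective, so the variance of $\langle\xi_i,z-S(x)\rangle$ is bounded below on $K_\epsilon$.

Consider a ball of radius $b$ with center $z\in K_\epsilon$. Suppose that $\max_i\|\xi_i\|\le R$, and that some $z'$ in the ball has $\langle\xi_i,z'-S(x)\rangle=0$ for all $i$. Then $|\langle\xi_i,z-S(x)\rangle|\le Rb$ for $i=0,\dots,r$, an event of probability $O(b^{r+1})$. We can cover $K\cap K_\epsilon$ by such balls with $\sum b^{r+1}$ arbitrarily small. Letting $R\to\infty$ and $\epsilon\to0$, we obtain almost surely
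$$u(x')=u(x)\ \Longrightarrow\ S(x')=S(x)\qquad\text{for all }x'\in(0,1)^p.$$

The set of $(\xi,x)$ where this fails is $F_\sigma$. By Fubini's theorem, for almost every $\xi$ the implication holds for all $x$ in a $\sigma$-compact set $F$ of full measure. The continuous map $z\mapsto(\langle\xi_i,z\rangle)_i$ is injective on the $\sigma$-compact set $S(F)$, so its inverse there is Borel. Thus $u(X)$ and $S(X)$ determine each other. Finally, $u_i(x)=E[\int_0^{T\wedge1}\xi_i(t)dt\mid X=x]$, which gives the last claim. $\square$

### B. Proof of Lemma 1

Fix a cube $Q$ of side $h=h_l$. Let $n_Q$ be the number of observations in it, a Poisson variable with mean of order $nh^p$. We have $EG_Q(1)\succeq2c_1nh^pI$, and $G_Q(t)$ decreases in $t$. Bernstein's inequality for the entries of $G_Q(1)$ gives
$$P(J_Q\not\equiv1)\le Ce^{-cnh^p}.\tag{B.1}$$

By Taylor's theorem, $\lambda(t,x)=\pi_Q(x)^T\beta(t)+R(t,x)$ on $Q$, where $|R|\le Ch^s$ and $|\nabla_xR|\le Ch^{s-1}$. By (A1), the process
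$$Z_Q(t)=\int_0^tJ_QG_Q^{-1}\sum_{X_i\in Q}\pi_Q(X_i)\{dN_i(v)-Y_i(v)\lambda(v,X_i)dv\}$$
is a centered martingale. Its jumps are at most $C/(nh^p)$. Its predictable covariation is at most $L\int J_QG_Q^{-1}\preceq C(nh^p)^{-1}I$. For $x\in Q$,
$$\begin{aligned}\widehat\Lambda_l(t,x)-\Lambda(t,x)={}&\pi_Q(x)^TZ_Q(t)+\pi_Q(x)^T\int_0^tJ_QG_Q^{-1}\sum_{X_i\in Q}\pi_Q(X_i)Y_iR(v,X_i)\,dv\\&-\int_0^t(1-J_Q)\pi_Q(x)^T\beta\,dv-\int_0^tR(v,x)\,dv.\end{aligned}$$
The gradients of the four terms are bounded respectively by
$$Ch^{-1}|Z_Q(t)|,\qquad Ch^{s-1}n_Q/(nh^p),\qquad CI(J_Q\not\equiv1),\qquad Ch^{s-1}.$$
The first term is centered, and $h_l^{s-1}\le\nu_l$ for $l\ge l_*$. With (B.1), this proves both moment bounds.

A real martingale starting at zero, with jumps at most $b$ and predictable variation at most $v$, satisfies [22, Lemma 2.1]
$$P\Big(\sup_t|Z(t)|>y\Big)\le2\exp\{-y^2/(2v+2by)\}.$$
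Apply this at level $l_*$, with $y=(\log n)^{3/4}(nh^p)^{-1/2}$, to each coordinate of each $Z_Q$. A union bound shows that, with probability tending to one, every cube has $\sup_t|Z_Q|\le Cy$, $n_Q\le Cnh^p$ and $J_Q\equiv1$. The decomposition then gives both uniform bounds. $\square$

### C. Proof of Lemma 2

We suppress $x$. Part (a) follows from $\|\Pi\widetilde AW\|\le\sqrt p\,\delta$ and $\|A-\widetilde A\|\le\delta$.

Write $A$ in blocks with respect to $\operatorname{span}(v_1,\dots,v_j)$, $\operatorname{span}(e_1,\dots,e_j)$ and their orthogonal complements. The pilot is block diagonal. So $\|A_{12}\|,\|A_{21}\|\le\delta$, and the least singular value of $A_{11}$ is at least $1/(2\log n)$. The Schur complement $F=A_{22}-A_{21}A_{11}^{-1}A_{12}$ therefore satisfies
$$\|F-A_{22}\|\le\omega,\qquad \operatorname{rank}A=j+\operatorname{rank}F.$$
When $j=0$, take $F=A_{22}=A$. In all cases $\mathcal LA=A_{22}W$.

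If $\operatorname{rank}A\le d$, then $\operatorname{rank}F<k$. Hence $\sigma_k(A_{22}W)\le\sigma_k(A_{22})\le\omega$, which is (b).

For (c), put $\sigma=\sigma_k(A_{22})$. A change in $A_{22}$ of operator norm $\sigma_k(F)$ reduces the rank of $F$ to at most $k-1$, and so that of $A$ to at most $d$. Therefore
$$\sigma_{d+1}(A)\le\sigma_k(F)\le\sigma+\omega.$$
We may assume $\sigma>0$. Also $\sigma\le\widetilde\sigma_{d+1}+\delta\le2\delta$. There is a $k$-dimensional subspace of $\operatorname{span}(v_{j+1},\dots,v_p)$ on which $\|A_{22}y\|\ge\sigma|y|$. On it,
$$|W^{-1}y|\le|y|+\frac{\|\widetilde A_{22}y\|}{\delta}\le2|y|+\frac{\|A_{22}y\|}{\delta}\le\frac4\sigma\|A_{22}y\|.$$
The min–max principle gives $\sigma_k(A_{22}W)\ge\sigma/4$. $\square$

### D. Proof of Lemma 3

Fix a pilot in $\mathcal E$. Write $h=h_{l_k}$, $\nu=\nu_{l_k}$, $\rho=\rho_{n,k}$, $D=2s+p$ and $D'=D-p/(2k)$. The definition of $l_k$ gives
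$$h^{s-1}\asymp\rho,\qquad \nu^{2k}h^{p/2}\asymp\rho^{2k}.\tag{D.1}$$

*The levels used.* For $\mathbf a\in\mathcal I$, the sum of the positive entries is at most $25/23$ times the absolute sum of the negative ones. So no entry exceeds $\bar a=\lceil\frac{25}{23}(k-1)|a_*|\rceil$. We have
$$\frac{l_k}{\log_2n}\to\frac1{D'},\qquad \frac{|a_*|}{\log_2n}\to\frac{p}{2kDD'}.$$
Since $D>3p/2$,
$$\lim\frac{p(l_k+\bar a)}{\log_2n}\le\frac p{D'}\Big(1+\frac{k-1}{2k}\Big)=\frac{3p/2-p/(2k)}{D'}<1.$$
Thus Lemma 1 applies at every level up to $l_k+\bar a$.

*The mean.* Put $B_a=E_*\widehat B_a^i$ for $a_*\le a\le\bar a$, and $B_{\bar a+1}=\mathcal L_x(A-E\widehat A_{l_k+\bar a})$. Then $\mathcal L_xA=\sum_{a=a_*}^{\bar a+1}B_a$, and
$$\|B_a\|\le C(1+|a|)h_{l_k+a}^{s-1}.\tag{D.2}$$
For $a>a_*$ this follows from Lemma 1. For $a=a_*$ we also use Lemma 2(a), together with $\delta\asymp h_{l_*}^{s-1}\log n$ and $|a_*|\asymp\log n$.

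The groups are independent, so
$$E_*\widehat\Theta=\int\Big\|\sum_{\mathbf a\in\mathcal I}[B_{a_1},\dots,B_{a_k}]\Big\|^2dx.$$
Expand $[\mathcal L_xA,\dots,\mathcal L_xA]$ multilinearly. Every term outside $\mathcal I$ has $\sum_ia_i>|\mathbf a|/(24k)$. By (3) and (D.2), these terms have total norm at most
$$Ch^{k(s-1)}\sum_{\mathbf a\in\mathbb Z^k}(1+|\mathbf a|)^k\,2^{-(s-1)|\mathbf a|/(24k)}\le C\rho^k.$$
This proves the bound on the mean.

*The variance.* The terms of (4) are indexed by $\mathbf b\in\mathcal I\times\mathcal I\subset\mathbb Z^{2k}$. In each factor write $\widehat B^i_{b_i}=B_{b_i}+\Xi^i_{b_i}$. Then
$$\widehat\Theta-E_*\widehat\Theta=\sum_{\mathbf b}\sum_{\mathcal S}\int Z_{\mathbf b,\mathcal S}(x)\,dx.$$
Here $\mathcal S$ runs over the nonempty subsets of $\{1,\dots,2k\}$, and $Z_{\mathbf b,\mathcal S}$ uses $\Xi$ in the positions in $\mathcal S$ and $B$ elsewhere. By (3), (D.2), Lemma 1 and independence,
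$$\sup_x\{E_*Z_{\mathbf b,\mathcal S}(x)^2\}^{1/2}\le C(1+|\mathbf b|)^{2k}\prod_{i\in\mathcal S}\nu_{l_k+b_i}\prod_{i\notin\mathcal S}h_{l_k+b_i}^{s-1}.$$

The centered variable $\Xi^i_{b_i}(x)$ depends only on the observations of group $i$ in the cube of level $l_k+b_i-1$ containing $x$. So $E_*Z_{\mathbf b,\mathcal S}(x)Z_{\mathbf b,\mathcal S}(x')=0$ unless $x$ and $x'$ share this cube for every $i\in\mathcal S$. The standard deviation of $\int Z_{\mathbf b,\mathcal S}$ is therefore at most the last bound times $C\min_{i\in\mathcal S}h_{l_k+b_i}^{p/2}$.

For $l\ge l_*$ we have
$$h_l^{s-1}=\nu_l(nh_l^{2s+p})^{1/2}\le\nu_l(h_l/h_{l_*})^{p/2}\le\nu_l.$$
If the finest factor is not in $\mathcal S$, apply the first inequality to it and bound the minimum by $h_{l_*}^{p/2}$. Whether or not it is in $\mathcal S$, we obtain from (D.1)
$$\operatorname{sd}_*\int Z_{\mathbf b,\mathcal S}\le C(1+|\mathbf b|)^{2k}\,h_{l_k+\max b_i}^{p/2}\prod_{i=1}^{2k}\nu_{l_k+b_i}\le C\rho^{2k}(1+|\mathbf b|)^{2k}2^{e(\mathbf b)},\tag{D.3}$$
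where $e(\mathbf b)=(p/2+1)\Sigma-(p/2)\max_ib_i$ and $\Sigma=\sum_ib_i\le|\mathbf b|/(24k)$.

With $\bar b=\Sigma/(2k)$,
$$|\mathbf b|-|\Sigma|\le\sum_i|b_i-\bar b|\le4k(\max_ib_i-\bar b).$$
Consequently
$$e(\mathbf b)\le\Big(\frac p2+1\Big)\Sigma-\frac p{8k}(2\Sigma-|\Sigma|)-\frac p{8k}|\mathbf b|.$$
The first two terms have a nonpositive sum when $\Sigma\le0$. When $\Sigma>0$, their sum is at most $3p\Sigma/2\le p|\mathbf b|/(16k)$. Hence $e(\mathbf b)\le-p|\mathbf b|/(16k)$. Summing (D.3) over $\mathbf b$ and $\mathcal S$ gives $\operatorname{sd}_*\widehat\Theta\le C\rho^{2k}$. $\square$

### E. Proofs of Theorem 2 and Corollary 1

Work on $\mathcal E$, with the notation of Appendix D. Since $D>p$, we have $(k+1)/D>k/D'$ and $2/D>1/D'$. Therefore
$$\delta^{k-1}\omega=o(\rho^k),\qquad \omega=o(\rho).$$

If $r\le d$, then $\widetilde\sigma_{d+1}\le\delta$, so Step 1 does not reject. By (3) and Lemma 2(a),(b), $\Theta^{1/2}\le C\delta^{k-1}\omega$. Lemma 3 then gives $E_*\widehat\Theta\le C\rho^{2k}$, and Chebyshev's inequality gives the first bound.

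Under the alternative, $j\ge m$ for large $n$. So $k\le d+1-m$ and $\|\sigma_{d+1}\|_2\ge M\rho$. If Step 1 does not reject, then (3), Jensen's inequality and Lemma 2(c) give, for $M\ge5$,
$$\Theta^{1/2}\ge\Big(\int\sigma_k(\mathcal L_xA)^2dx\Big)^{k/2}\ge\Big(\frac{M\rho-\omega}4\Big)^k\ge\frac M5\rho^k.$$
By Lemma 3, $E_*\widehat\Theta\ge(M/5-C)^2\rho^{2k}\ge2M\rho^{2k}$ once $M\ge M_0$. Chebyshev's inequality gives the second bound.

For the corollary, apply the first bound with $d=r$ if $r<p$. Apply the second with $m=0$ and each $d<r$, using $\sigma_{d+1}\ge\sigma_r$ and $\rho_{n,d+1}\le\rho_{n,r}$. Optimality follows from Theorem 3 applied to the test $I(\widehat r>d)$. For a fixed law with $r\ge1$, the function $\sigma_r$ is continuous and not identically zero, which gives consistency. The last claim follows from Lemma 1. $\square$

### F. Proof of Theorem 3

Here $k=d+1-m$, $h=h_{l_k}$, and $\mathcal B=\{\theta\in\mathbb R^k:\min_i\theta_i=0\}$.

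*Two priors.* Consider the signed measure with masses $1,-2,1$ at $-1,0,1$. Its $k$-fold product annihilates every monomial in which some exponent is at most one, and hence every polynomial of degree less than $2k$. Each negative atom of the product has a zero coordinate.

By Lagrange interpolation, some signed measure on $\{0,\dots,2k-1\}$ has the same moments of degree less than $2k$ as the unit mass at $-1$. In each negative atom, replace every coordinate equal to $-1$ by this measure. The resulting signed measure still annihilates polynomials of degree less than $2k$. Its negative part lies in $\mathcal B$, and it has mass one at $\mathbf 1=(1,\dots,1)$.

Normalize its negative and positive parts, and average each with the unit mass at $0$. This gives finitely supported probability measures $\mu_0$ and $\mu_1$ with equal moments of degree less than $2k$, such that
$$\mu_0(\mathcal B)=1,\qquad \mu_0\{0\}\ge\tfrac12,\qquad \mu_1\{\mathbf 1\}>0.$$

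*The laws.* Let $X$ be uniform and let the censoring time equal 1. Take a smooth $\chi\ge0$, compactly supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. Put $\varphi_i(z)=z_i\chi(z)\ge0$. For each cube $Q$ of side $h$, draw $\theta_Q$ independently from $\mu_0$ under the null and from $\mu_1$ under the alternative. For small $\epsilon>0$, define
$$f_i(x)=\epsilon h^s\sum_Q\theta_{Q,i}\,\varphi_i\Big(\frac{x-x_Q}h\Big)\quad(i\le k),\qquad f_i(x)=\frac L2x_i\quad(k<i\le d+1).$$
Split $[0,1]$ into equal intervals $I_1,\dots,I_{d+1}$, and set $\lambda(t,x)=L/2+f_i(x)$ for $t\in I_i$. Since $\|f_i\|_{C^s}\le C\epsilon$ for $i\le k$, all these laws lie in $\mathcal P$.

We have $A(x)=V\,Df(x)$, where $Vy=\sum_iy_i|I_i\cap[0,\cdot\,]|$ is injective. Let $v_0>0$ be its least singular value. If $m\ge1$, the last $m$ rows of $Df$ give $\sigma_m(x)\ge v_0L/2$. So the laws lie in $\mathcal P_m(\gamma)$ whenever $\gamma\le v_0L/2$.

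Under the null, $(f_1,\dots,f_k)(x)\in\mathcal B$ for every $x$. With $u_i=f_i-f_k$ for $i<k$, we have
$$f_k=-\min(0,u_1,\dots,u_{k-1}),\qquad f_i=u_i+f_k.$$
The hazard is thus a fixed Lipschitz function of the $d$ smooth indices $u_1,\dots,u_{k-1},x_{k+1},\dots,x_{d+1}$. Hence $q\le d$.

Under the alternative, with probability tending to one, a fixed positive fraction of the cubes have $\theta_Q=\mathbf 1$. On the central part of such a cube, the rows of $Df$ are orthogonal and have length at least $\epsilon h^{s-1}$. Thus $\|\sigma_{d+1}\|_2\ge c\epsilon\rho_{n,k}$ and $q=r=d+1$.

*The two mixtures are close.* Condition on the covariates. The outcomes in different cubes are then independent under both mixtures. Take $\theta_Q=0$ as the reference law, with expectation $E_0$. Adding $z_i$ to the hazard on $I_i$, for $i\le k$, gives the one-observation likelihood ratio
$$R(z)=\prod_{i\le k}(1+2z_i/L)^{\Delta I(\widetilde T\in I_i)}\exp\{-z_i|I_i\cap[0,\widetilde T]|\}.$$
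This is entire in $z\in\mathbb C^k$, and $|R(z)-1|\le C|z|$ for $|z|\le1$. By analytic continuation, $E_0R(z)=1$. Hence
$$E_0|R(z)|^2\le1+C|z|^2\qquad(|z|\le1).\tag{F.1}$$

Consider a cube with $N\ge1$ observations, and let $\mathcal R(\theta)$ be the product of their likelihood ratios. Define the $L^2$-valued entire function
$$F(\zeta)=\int\mathcal R(\zeta\theta)\,d(\mu_1-\mu_0)(\theta).$$
Because the moments match, $F$ vanishes to order at least $2k$ at zero. By (F.1), $\|F(\zeta)\|\le C$ for $|\zeta|\le\zeta_0=c/(\epsilon h^s\sqrt N)$. If $\zeta_0\ge1$, the Schwarz lemma gives $\|F(1)\|\le C\zeta_0^{-2k}$.

The null mixture has density at least $1/2$ with respect to the reference law. So the $\chi^2$ divergence in this cube is at most $2\|F(1)\|^2$, and the squared Hellinger distance is at most $C(\epsilon^2h^{2s}N)^{2k}$. This last bound is trivial when $\zeta_0<1$.

Squared Hellinger distance is subadditive over independent cubes. Also $EN^{2k}\le C(nh^p)^{2k}$, because $nh^p\to\infty$. Averaging over the covariates, the squared Hellinger distance between the two mixtures is at most
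$$Ch^{-p}(\epsilon^2nh^{2s+p})^{2k}=C\epsilon^{4k}\big(nh^{2s+p-p/(2k)}\big)^{2k}\le C\epsilon^{4k}.$$
The two error probabilities of any test therefore sum to at least $1-C\epsilon^{2k}-o(1)$. Choosing $\epsilon$ small completes the proof. $\square$

## References

[1] Alberti G, Bölcskei H, De Lellis C, Koliander G, Riegler E. Lossless analog compression. IEEE Trans Inf Theory, 2019, 65: 7480–7513.

[2] Barankin E W, Katz M. Sufficient statistics of minimal dimension. Sankhyā, 1959, 21: 217–246.

[3] Barański K, Gutman Y, Śpiewak A. A probabilistic Takens theorem. Nonlinearity, 2020, 33: 4940–4966.

[4] Chen Q, Fang Z. Improved inference on the rank of a matrix. Quant Econ, 2019, 10: 1787–1824.

[5] Choi C F, Tang Y, Li B. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606, 2026.

[6] Cui W, Xu J, Wu Y. A new reproducing kernel based nonlinear dimension reduction method for survival data. arXiv:1909.02243, 2019.

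[7] Denny J L. A continuous real-valued function on $E^n$ almost everywhere 1-1. Fund Math, 1964, 55: 95–99.

[8] Donald S G. Inference concerning the number of factors in a multivariate nonparametric relationship. Econometrica, 1997, 65: 103–131.

[9] Federer H. Geometric Measure Theory. Springer, 1969.

[10] Fukumizu K, Bach F R, Jordan M I. Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. J Mach Learn Res, 2004, 5: 73–99.

[11] Ingster Y I, Suslina I A. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, 2003.

[12] Kerkyacharian G, Picard D. Estimating nonquadratic functionals of a density using Haar wavelets. Ann Stat, 1996, 24: 485–507.

[13] Lee K Y, Li B, Chiaromonte F. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. Ann Stat, 2013, 41: 221–249.

[14] Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields, 1999, 113: 221–253.

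[15] Li G, Doss H. An approach to nonparametric regression for life history data using local linear fitting. Ann Stat, 1995, 23: 787–823.

[16] Li K C. Sliced inverse regression for dimension reduction. J Am Stat Assoc, 1991, 86: 316–327.

[17] Li K C, Wang J L, Chen C H. Dimension reduction for censored regression data. Ann Stat, 1999, 27: 1–23.

[18] Luo W, Li B. Combining eigenvalues and variation of eigenvectors for order determination. Biometrika, 2016, 103: 875–887.

[19] Reiß M, Winkelmann L. Inference on the maximal rank of time-varying covariance matrices using high-frequency data. Ann Stat, 2023, 51: 791–815.

[20] Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008, 2: 335–421.

[21] Stone C J. Optimal global rates of convergence for nonparametric regression. Ann Stat, 1982, 10: 1040–1053.

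[22] van de Geer S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann Stat, 1995, 23: 1779–1801.

[23] Wu H M. Kernel sliced inverse regression with applications to classification. J Comput Graph Stat, 2008, 17: 590–610.

[24] Xia Y, Zhang D, Xu J. Dimension reduction and semiparametric estimation of survival models. J Am Stat Assoc, 2010, 105: 278–290.
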